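# The Cost of Many Senders in Identification via Gaussian Multiple Access Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback makes every identification rate achievable over the $K$-sender Gaussian multiple access channel (K-GMAC). We determine how reliable such codes can be. The receiver tests the whole tuple of identities, each sender has infinitely many identities and a block power constraint, and the signal-to-noise ratio $P$ and the type I error are fixed. For $\log K=o(\sqrt n)$, the optimal type II error at blocklength $n$ satisfies
$$\log\frac1{\lambda_2}=\frac n2\log(1+P)-\frac{\sqrt{nP}}{1+P}\,q_K+o(\sqrt n),$$
where $q_K$ is an explicit quantile involving the maximum of $K$ independent Gaussians. The single-user exponent $\frac12\log(1+P)$ is attainable if and only if $\log K=o(n)$. With no limit on $K$, the optimal exponent is $\frac12\log(\frac12+P+o(1))$ as $P\to\infty$. The lower bounds on the error hold for all feedback strategies. The results extend to additive Gaussian states that are unknown to all terminals.

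## I. Introduction

In the identification (ID) problem of Ahlswede and Dueck [1], the receiver tests whether one message of its choice, called an identity, was sent. A type I error rejects the correct identity, and a type II error accepts a wrong one. Over a discrete memoryless channel (DMC), randomized codes support doubly exponentially many identities. With noiseless feedback, the channel noise serves as common randomness, and deterministic codes can reach the same scale [2].

Gaussian noise supplies unlimited common randomness. As a result, the capacity of identification with feedback (IDF) over a Gaussian channel is infinite [3], [4]. Zhao, Labidi, Boche, Jorswieck and Deppe [5] proved the same for every sender of the K-GMAC and of its state-dependent version, the K-SD-GMAC. Second-order ID rates have been studied for DMCs without feedback [6] and with feedback [7]. As noted in [7], they have no counterpart for Gaussian channels with feedback, since the first-order rate is already infinite.

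What can still be improved is the error probability at a given blocklength, and in particular its dependence on $K$. The scheme in [5] sends one hash value per sender with a transmission code. With $M_k$ hash values for sender $k$, its analysis requires $\lambda_2\ge1/M_k$. The hash values share the sum capacity, so the guaranteed type II exponent is at most $\frac1{2K}\log(1+KP)$, which vanishes as $K$ grows.

We show that, for a fixed type I error and infinitely many identities, the senders need not share the exponent. It equals the single-user capacity for any subexponential number of senders. The number of senders first appears in the second-order term, which we determine. Exponentially many senders force a first-order loss. For unrestricted $K$, we find its sharp value at high signal-to-noise ratio (SNR).

For $K=1$, our expansion coincides with the normal approximation for transmission [8], which Fong and Tan [9] showed to be unchanged by feedback. The contribution here is the dependence on $K$. A random variable of the same form as ours appears in an achievability bound of Kosut, Effros and Langberg [10]. There it describes the gain of two cooperating senders who choose among $K$ codeword pairs. The expression $\frac12\log(\frac12+P)$ is known as an achievable rate of lattice codes for two-way relaying [11].

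The main difficulty is the converse, because feedback lets the senders correlate their inputs and adapt them to the noise. We first show that in a good code, no sender's input can be approximated by a convex combination of the other inputs and their negatives. We then show that some member of any such family of adaptive inputs is aligned against the noise as strongly as it would be for orthogonal inputs. The second step is a sharp martingale analogue of Sudakov's minoration [12].

*Outline:* Section II recalls the results that we use. Section III gives the model and the main theorems, and Section IV proves them. Section V discusses their consequences.

## II. Preliminaries

Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the Euclidean norm, and $e_k$ for the $k$-th unit vector. All maps and sets are Borel measurable.

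**Definition 1** ([4], [5]). A feedback encoding function of length $n$ is a tuple $\boldsymbol f=[f^1,\dots,f^n]$ with $f^t:\mathbb R^{t-1}\to\mathbb R$ such that
$$\sum_{t=1}^n f^t(y^{t-1})^2\le nP_{total}\qquad\text{for all }y^{n-1}\in\mathbb R^{n-1}.$$

For one sender, the following is known.

**Theorem 2** ([4]). *Let $P_{total}>0$ and $\lambda\in(0,\frac12)$. At every sufficiently large blocklength, the Gaussian channel has deterministic IDF codes with any finite number of identities and both error probabilities at most $\lambda$.*

We will need Talagrand's transport inequality [13] and Gross's logarithmic Sobolev inequality [14] in one dimension.

**Lemma 3** ([13], [14]). *Let $W$ have density $g\phi$ with $g$ smooth and positive, and let $F$ be its distribution function. Then $Z=\Phi^{-1}(F(W))$ is standard normal, and*
$$\mathbb E(W-Z)^2\le2\,\mathbb E\log g(W)\le\mathbb E\big[(\log g)'(W)^2\big].$$

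## III. System Model and Main Results

The output of the K-GMAC is
$$Y_t=\sum_{k=1}^KX_{k,t}+Z_t,\qquad t=1,\dots,n,$$
where the $Z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. Each sender has $N$ identities, and $N=\infty$ means countably many. Sender $k$ with identity $i_k$ sends $X_{k,t}=f^t_{k,i_k}(Y^{t-1})$. We write $\Pr_{\boldsymbol i}$ for probability when the tuple $\boldsymbol i=(i_1,\dots,i_K)$ is sent.

We use the code definition of [5], which has one decoding set for each tuple, and we bound the two errors separately.

**Definition 4.** An $(n,K,N,\lambda_1,\lambda_2)$ IDF code consists of feedback encoding functions $\boldsymbol f_{k,i}$ and sets $\mathcal D_{\boldsymbol j}\subset\mathbb R^n$ such that
$$\Pr\nolimits_{\boldsymbol j}[Y^n\notin\mathcal D_{\boldsymbol j}]\le\lambda_1\quad\text{for all }\boldsymbol j,\qquad \Pr\nolimits_{\boldsymbol i}[Y^n\in\mathcal D_{\boldsymbol j}]\le\lambda_2\quad\text{for all }\boldsymbol i\ne\boldsymbol j.$$
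For fixed $\lambda_1$, let $\Lambda(n,K,N)$ be the supremum of $\log(1/\lambda_2)$ over these codes.

The function $\Lambda$ is nonnegative and nonincreasing in $N$. It is also nonincreasing in $K$, because the other terminals can simulate a sender whose identity is fixed.

We rescale so that the noise variance is $1$ and the power is $P=P_{total}/\sigma^2$. Define
$$C=\tfrac12\log(1+P),\qquad V_0=\frac{P^2}{2(1+P)^2},\qquad V_1=\frac P{(1+P)^2}.$$
The sum $V_0+V_1$ is the usual Gaussian dispersion [8]. For independent standard normal $\xi_0,\xi_1,\dots$, define $\Theta_K$ and $q_K$ by
$$\Theta_K=\sqrt{P/2}\;\xi_0+\max_{1\le k\le K}\xi_k,\qquad \Pr[\Theta_K\le q_K]=1-\lambda_1 .$$

**Theorem 5.** *Fix $P>0$ and $\lambda_1\in(0,1)$. For every $\delta>0$ there are $A$ and $n_0$ such that, for all $n\ge n_0$, all $K\ge1$ and all $N$ with $e^{2nC}\le N\le\infty$,*
$$\Big|\Lambda(n,K,N)-nC+\sqrt{nV_1}\,q_K\Big|\le\delta\sqrt n+A\log K .$$

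Some condition on $N$ is necessary. For $K=1$ and $N=2$, antipodal signals have exponent $2P>C$.

Next, we remove every limit on the number of senders. Let $E^-$ and $E^+$ be the lower and upper limits of $\frac1n\inf_K\Lambda(n,K,\infty)$ as $n\to\infty$.

**Theorem 6.** *Fix $\lambda_1\in(0,1)$. There is a constant $A$, depending only on $\lambda_1$, such that for every $P>0$,*
$$\tfrac12\log\big(\tfrac12+P\big)\le E^-\le E^+\le C-\frac{V_1}{4+A/\sqrt{1+P}} .$$
*In particular, both $E^-$ and $E^+$ equal $\frac12\log\big(\frac12+P+O(P^{-1/2})\big)$ as $P\to\infty$.*

**Remark 7.** The K-SD-GMAC of [5] adds $\sum_kS_{k,t}$ to the output. The state vectors are i.i.d. $\mathcal N_K(\boldsymbol\mu,\boldsymbol\Sigma)$, independent of the noise, and unknown to all terminals. After the mean is subtracted, this is a K-GMAC. Both theorems therefore hold for it, with the ratio $P=P_{total}/(\sigma^2+\mathbf 1^T\boldsymbol\Sigma\mathbf 1)$ held fixed.

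## IV. Proof

Parts A and B construct the codes. Part C studies maxima of adaptive Gaussian sums, Part D connects them to IDF codes, and Parts E and F prove the converses.

Throughout, $L=\log(2K)$. Unless stated otherwise, constants may depend on $P$, $\lambda_1$ and the tolerances $\delta,\eta$. They never depend on $n$, $K$, $N$ or the code. We begin with a property of the quantile.

**Lemma 8.** *We have $|q_K|=O(\sqrt L)$. For every $\delta>0$ there is $\eta>0$ such that, for all $K$,*
$$\Pr[\Theta_K\le q_K-\delta]\le1-\lambda_1-8\eta,\qquad\Pr[\Theta_K\le q_K+\delta]\ge1-\lambda_1+8\eta .$$

*Proof.* The maximum of $\xi_1,\dots,\xi_K$ has mean $\mu_K\in[0,\sqrt{2\log K}]$ and, by the Gaussian Poincaré inequality, variance at most $1$ [12]. By Chebyshev's inequality, $|q_K-\mu_K|$ is bounded uniformly in $K$. Also, the maximum lies within $2$ of $\mu_K$ with probability at least $\frac34$. Hence the density of $\Theta_K$ at $\mu_K+x$ is at least $\frac34$ times the $\mathcal N(0,P/2)$ density at $|x|+2$. It is therefore bounded below on $[q_K-\delta,q_K+\delta]$, uniformly in $K$. ∎

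### A. Common Randomness Generation

As in [3]–[5], all senders first send $0$. Then $\Phi(Y_1)$ is uniform on $(0,1)$ and known to every terminal. Splitting its binary digits gives countably many independent uniform variables.

Put $d=n-1$. We obtain functions $U_{k,i}$ of $Y_1$, for $k,i\in\mathbb N$, that are independent and uniform on the unit sphere of $\mathbb R^d$. In the remaining $d$ channel uses, sender $k$ with identity $i$ sends
$$c_{k,i}=\sqrt{dP}\,U_{k,i}.$$
These are deterministic feedback encoding functions with $N=\infty$. In Part B, $Y$ and $Z$ denote the last $d$ outputs and noise samples.

### B. Direct Parts of Theorems 5 and 6

*1) Theorem 5.* Assume $L\le cn$, where $c>0$ is a sufficiently small constant. The remaining range is treated in Part E.

We use cones, as Shannon did in [15]. For an angle $\theta<\pi/2$, the receiver accepts $\boldsymbol j$ if, for every $k$, the vector
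$$Y^{(k)}=Y-\sum_{l\ne k}c_{l,j_l}$$
makes an angle of at most $\theta$ with $c_{k,j_k}$.

Suppose that $\boldsymbol i\ne\boldsymbol j$ is sent, and choose $k$ with $i_k\ne j_k$. Then $U_{k,j_k}$ is independent of $Y^{(k)}$. The squared sine of their angle has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, whose distribution function at $x$ is at most $x^{(d-1)/2}$. The type II error is therefore at most
$$\lambda_2=(1+\cot^2\theta)^{-(d-1)/2}.\tag{1}$$

Now suppose that $\boldsymbol j$ is sent, so that $Y^{(k)}=c_{k,j_k}+Z$. Put $\rho_k=-\langle U_{k,j_k},Z\rangle/\|Z\|$. The component of $Y^{(k)}$ along $U_{k,j_k}$ is $\sqrt{dP}-\rho_k\|Z\|$, and its orthogonal component has norm at most $\|Z\|$. So the receiver accepts whenever
$$\zeta+\sqrt d\max_k\rho_k\le\sqrt d\,(\sqrt P-\cot\theta),\qquad\text{where }\ \zeta=\sqrt d\Big(\sqrt P-\frac{\sqrt{dP}}{\|Z\|}\Big).$$

Take $\eta$ from Lemma 8. By the central limit theorem and the delta method, the distribution function of $\zeta$ is uniformly within $\eta$ of that of $\mathcal N(0,P/2)$ for large $n$.

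By rotation invariance, the $\rho_k$ are i.i.d. and independent of $Z$. We may write $\rho_k=\xi_k/\|g_k\|$, where the $g_k$ are independent standard Gaussian vectors in $\mathbb R^d$ with first coordinates $\xi_k$. By Gaussian concentration and a union bound, with probability at least $1-\eta$ all of the numbers $|\xi_k|$ and $\big|\|g_k\|-\sqrt d\big|$ are $O(\sqrt L)$. For small $c$, this gives $|\sqrt d\rho_k-\xi_k|\le A'L/\sqrt d$ for all $k$, with a constant $A'$.

Choose
$$\cot\theta=\sqrt P-\frac{q_K+\delta}{\sqrt d}-\frac{A'L}d .$$
This equals $\sqrt P+O(\sqrt{L/n})$, so it is positive for small $c$. The receiver accepts with probability at least $\Pr[\Theta_K\le q_K+\delta]-2\eta\ge1-\lambda_1$.

The function $\frac12\log(1+x^2)$ has derivative $\sqrt{V_1}$ at $\sqrt P$ and a bounded second derivative. Thus (1) gives
$$\Lambda(n,K,\infty)\ge nC-\sqrt{nV_1}\,(q_K+\delta)-O(L).\tag{2}$$

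*2) Theorem 6.* Now the receiver accepts $\boldsymbol j$ if
$$\Big\|Y-\sum_kc_{k,j_k}\Big\|^2\le d+\sqrt{2d/\lambda_1}.$$
By Chebyshev's inequality, the type I error is at most $\lambda_1$.

If $\boldsymbol i\neq\boldsymbol j$ is sent, the vector inside the norm has the form $Z+\sqrt{dP}(U-U')+w$. Here $U,U'$ are uniform unit vectors, $w$ collects the other senders, and $Z,U,U',w$ are independent. We apply Markov's inequality and the identity $\mathbb Ee^{-\|Z+x\|^2/2}=2^{-d/2}e^{-\|x\|^2/4}$. The type II error is then at most
$$e^{O(\sqrt n)}\,(e/2)^{d/2}\;\mathbb E\exp\Big(-\tfrac14\big\|\sqrt{dP}(U-U')+w\big\|^2\Big).$$

The Gaussian kernel and the law of $U-U'$ both have nonnegative Fourier transforms. Hence replacing $w$ by $0$ can only increase the expectation.

For $w=0$, the exponent equals $-dPx/2$ with $x=1-\langle U,U'\rangle\in[0,2]$. The density of $x$ is at most $\sqrt d\,(x(2-x))^{(d-3)/2}$, and
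$$x(2-x)e^{-Px}\le2xe^{-(P+1/2)x}\le\frac2{e\,(P+\frac12)} .$$
The type II error is therefore at most $e^{O(\sqrt n)}(P+\frac12)^{-n/2}$, uniformly in $K$. This proves $E^-\ge\frac12\log(\frac12+P)$.

### C. Maxima of Adaptive Gaussian Sums

Let $Z_1,Z_2,\dots$ be i.i.d. standard normal. A sequence $a_1,\dots,a_n\in\mathbb R^K$ is *predictable* if each $a_t=(a_{1,t},\dots,a_{K,t})$ is a function of $Z^{t-1}$. Define
$$T=(T_1,\dots,T_K)=\sum_ta_tZ_t,\qquad G=\sum_ta_ta_t^T,$$
$$T_0=\frac1{\sqrt{2n}}\sum_{t=1}^n(Z_t^2-1),\qquad\Theta=\sqrt{P/2}\;T_0+\max_{k\ge1}T_k .$$

For real $b$ and $\alpha$, we have $\mathbb Ee^{\mathrm ibZ_1^2+\mathrm i\alpha Z_1}=(1-2\mathrm ib)^{-1/2}e^{-\alpha^2/(2-4\mathrm ib)}$. Let $b_t$ be real constants, and let $\alpha_t$ be predictable with $\sum_t\alpha_t^2$ bounded. Successive conditioning, in the manner of [9], gives
$$\mathbb E\exp\sum_t\Big(\mathrm ib_t(Z_t^2-1)+\mathrm i\alpha_tZ_t+\frac{\alpha_t^2}{2-4\mathrm ib_t}\Big)=\prod_t\frac{e^{-\mathrm ib_t}}{\sqrt{1-2\mathrm ib_t}} .\tag{3}$$
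Taking $b_t=0$ shows that $T_k$ is exactly standard normal if $G_{kk}=1$ always holds. The vector $T$ need not be Gaussian.

For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the set of positive semidefinite $K\times K$ matrices $\Gamma$ with unit diagonal such that
$$(e_k-v)^T\Gamma(e_k-v)\ge1-\varepsilon\quad\text{for all }k\text{ and all }v\text{ with }v_k=0,\ \|v\|_1\le1.\tag{4}$$
This set is compact and convex, and it contains the identity matrix. Every $\Gamma\in\mathcal G_\varepsilon$ satisfies
$$|\Gamma_{kl}|\le\sqrt\varepsilon\ \ (k\ne l),\qquad\pi^T\Gamma\pi\le\varepsilon+5\|\pi\|^2\ \text{ for every probability vector }\pi.\tag{5}$$
For the first bound, take $v=\Gamma_{kl}e_l$ in (4). For the second, take $v=\pi-\pi_ke_k$. Since $|(\Gamma\pi)_k|\le1$, this gives
$$1-\varepsilon\le1+5\pi_k-2(\Gamma\pi)_k+\pi^T\Gamma\pi .$$
Averaging over $k$ with weights $\pi_k$ proves (5).

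Our codes will satisfy $G\in\mathcal G_\varepsilon$ only with positive probability. The next lemma removes this obstacle.

**Lemma 9.** *For every predictable $a_1,\dots,a_n$ there is a predictable $\tilde a_1,\dots,\tilde a_{n+K}$ whose matrix $\tilde G$ always lies in $\mathcal G_\varepsilon$ and whose sum $\tilde T$ equals $T$ on the event $\{G\in\mathcal G_\varepsilon\}$.*

*Proof.* Let $G_t=\sum_{s\le t}a_sa_s^T$, which is a function of $Z^{t-1}$. Call $t$ admissible if $G_t\preceq\Gamma$ for some $\Gamma\in\mathcal G_\varepsilon$, in the positive semidefinite order. The admissible times form a set $\{0,\dots,t^*\}$. For $t\le n$, put $\tilde a_t=a_t$ if $t$ is admissible and $\tilde a_t=0$ otherwise.

Among the matrices $\Gamma\in\mathcal G_\varepsilon$ with $\Gamma\succeq G_{t^*}$, take the unique one of least Frobenius norm. Let $\tilde a_{n+1},\dots,\tilde a_{n+K}$ be the columns of $(\Gamma-G_{t^*})^{1/2}$. Then $\tilde G=\Gamma$.

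If $G\in\mathcal G_\varepsilon$, then $t^*=n$, and $\Gamma-G$ is positive semidefinite with zero diagonal. So $\Gamma=G$ and $\tilde T=T$. ∎

The following lemma is the core of the converse. It holds for sequences of any length.

**Lemma 10.** *For every $\delta\in(0,1]$ there is $K_0$, depending only on $\delta$, with the following property. If $K\ge K_0$ and $G\in\mathcal G_\varepsilon$ always holds, then, with $\ell=\sqrt{2\log K}$,*
$$\mathbb E\Big(\ell-\max_{k\ge1}T_k\Big)^+\le4\delta+2\varepsilon\ell/\delta^2 .$$

*Proof.* We construct a biased noise sequence $W$ under which one randomly chosen sum is close to $\ell$. We map $W$ causally to unbiased noise $Z$ and show that the chosen sum changes little.

*Step 1: Construction.* Put $s^2=\delta/\ell$ and $u=\ell-\delta$. For large $K$, we have $s<1$ and $u>0$. Let
$$\psi(x)=\frac1s\exp\Big(\frac{x^2}2-\frac{(x-u)^2}{2s^2}\Big)$$
be the density of $\mathcal N(u,s^2)$ with respect to $\mathcal N(0,1)$. The function $\psi$ and its derivatives are bounded, and
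$$\sup\psi=\frac1s\exp\frac{u^2}{2(1-s^2)}=K\sqrt{\ell/\delta}\;e^{-\delta\ell/2}.\tag{6}$$
For $\tau\in[0,1]$, let $h(x,\tau)=\mathbb E\psi(x+\sqrt{1-\tau}\,\xi_0)$.

We define $Z_t$ recursively as a function of real variables $W_1,\dots,W_t$. Given $Z^{t-1}$, evaluate $a_t$ at $Z^{t-1}$ and set
$$R_{k,t}=\sum_{r\le t}a_{k,r}W_r,\qquad\tau_{k,t}=\sum_{r\le t}a_{k,r}^2,\qquad H_t=\frac1K\sum_kh(R_{k,t},\tau_{k,t}).$$
Here $H_0=1$. For fixed $W^{t-1}$, regard $H_t/H_{t-1}$ as a function $g_t$ of $W_t$. It is smooth and positive, and $g_t\phi$ integrates to $1$ by the definition of $h$. Let $F_t$ be the distribution function of $g_t\phi$, and put $Z_t=\Phi^{-1}(F_t(W_t))$.

Let $\mathbb P_0$ be the law under which the $W_t$ are i.i.d. standard normal. Under $\mathbb P_0$, each $R_{k,n}$ is standard normal by (3). Moreover, $h(R_{k,t},\tau_{k,t})$ and $\partial_xh(R_{k,t},\tau_{k,t})$ are martingales with final values $\psi(R_{k,n})$ and $\psi'(R_{k,n})$.

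Define a joint law of an index $I$ and of $W$ by
$$\mathbb P(I=k,\,dW)=\tfrac1K\,\psi(R_{k,n})\,\mathbb P_0(dW).$$
All expectations below refer to this law. Under it, $R:=R_{I,n}$ has law $\mathcal N(u,s^2)$. Also, $W^t$ has density $H_t$ with respect to $\mathbb P_0$, so $W_t$ has conditional density $g_t\phi$ given $W^{t-1}$. Hence the $Z_t$ are i.i.d. standard normal, and $T=\sum_ta_tZ_t$ has its original law.

*Step 2: The chosen sum.* Let $\boldsymbol a_k=(a_{k,t})_t$, which is a unit vector. Put
$$\pi_k=\mathbb P(I=k\mid W)=\frac{\psi(R_{k,n})}{KH_n},\qquad\bar{\boldsymbol a}=\sum_k\pi_k\boldsymbol a_k,\qquad\gamma=\mathbb E\|\bar{\boldsymbol a}\|^2 .$$
We have $T_I=R-\langle\boldsymbol a_I,W-Z\rangle$, and $W-Z$ is a function of $W$. Therefore
$$\mathbb E\max_{k\ge1}T_k\ge u-\mathbb E\langle\bar{\boldsymbol a},W-Z\rangle\ge u-\sqrt\gamma\,\big(\mathbb E\|W-Z\|^2\big)^{1/2}.\tag{7}$$

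Next, $\|\pi\|^2\le\max_k\pi_k\le\sup\psi/(KH_n)$ and $\mathbb E[1/H_n]=1$. Since $\|\bar{\boldsymbol a}\|^2=\pi^TG\pi$, (5) and (6) give
$$\gamma\le\varepsilon+5\sqrt{\ell/\delta}\;e^{-\delta\ell/2}.\tag{8}$$

*Step 3: The displacement.* By the martingale property of $\partial_xh$ and Bayes' rule,
$$(\log g_t)'(W_t)=\frac1{KH_t}\sum_ka_{k,t}\,\partial_xh(R_{k,t},\tau_{k,t})=\mathbb E\big[a_{I,t}\,(\log\psi)'(R)\,\big|\,W^t\big].$$
Here $(\log\psi)'(R)=u-(s^{-2}-1)(R-u)$, and the second term has $L^2$ norm at most $1/s$. We apply Lemma 3 conditionally on $W^{t-1}$ and sum over $t$. Jensen's and Minkowski's inequalities then give
$$\big(\mathbb E\|W-Z\|^2\big)^{1/2}\le\Big(\mathbb E\big\|\mathbb E[\boldsymbol a_I(\log\psi)'(R)\mid W]\big\|^2\Big)^{1/2}\le u\sqrt\gamma+\frac1s .$$

*Step 4: Conclusion.* Insert this bound into (7), and use $\sqrt\gamma/s=\sqrt{\gamma\ell/\delta}\le\delta+\gamma\ell/\delta^2$. Together with (8), for large $K$ we obtain
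$$\mathbb E\max_{k\ge1}T_k\ge\ell-2\delta-2\gamma\ell/\delta^2\ge\ell-3\delta-2\varepsilon\ell/\delta^2 .$$
Each $T_k$ is standard normal, so $\mathbb E(\max_{k\ge1}T_k-\ell)^+\le K\phi(\ell)/\ell^2\le\delta$ for large $K$. These two bounds prove the lemma. ∎

We now compare $\Theta$ with $\Theta_K$, uniformly in $K$.

**Lemma 11.** *For all $\delta,\eta>0$ there are $A,\varepsilon_0,n_0>0$ with the following property. For all $n\ge n_0$, $\varepsilon\le\varepsilon_0$, $K\ge1$, $x\in\mathbb R$ and all predictable sequences,*
$$\Pr[G\in\mathcal G_\varepsilon,\ \Theta\le x]\le\Pr\big[\Theta_K\le x+\delta+A\varepsilon\sqrt{\log K}\big]+3\eta .$$

*Proof.* By Lemma 9, we may assume that the sequence has length $n+K$ and that $G\in\mathcal G_\varepsilon$ always holds. The variable $T_0$ is still formed from the first $n$ samples.

First let $K$ be large. Put $\delta'=\min(1,\delta\eta/4)$ and $y=\delta+2\varepsilon\ell/(\eta\delta'^2)$. By Lemma 10 and Markov's inequality, $\max_{k\ge1}T_k\ge\ell-y$ with probability at least $1-\eta$. For large $n$, the distribution function of $T_0$ is uniformly within $\eta$ of $\Phi$. Finally, $\Pr[\max_{k\ge1}\xi_k>\ell]\le1/\ell\le\eta$. Hence
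$$\Pr[\Theta\le x]\le\Pr\big[\sqrt{P/2}\,\xi_0+\ell\le x+y\big]+2\eta\le\Pr[\Theta_K\le x+y]+3\eta .$$

Only finitely many values of $K$ remain. Fix one of them, and consider any family of predictable sequences with $n\to\infty$ and $\varepsilon\to0$. For $\omega_0\in\mathbb R$ and $\omega\in\mathbb R^K$, apply (3) with $\alpha_t=\langle\omega,a_t\rangle$. Take $b_t=\omega_0/\sqrt{2n}$ for $t\le n$ and $b_t=0$ for $t>n$.

The right side of (3) tends to $e^{-\omega_0^2/2}$. By (5), $\sum_t\alpha_t^2=\omega^TG\omega$ tends to $\|\omega\|^2$ uniformly over the noise. So $\sum_t\alpha_t^2/(2-4\mathrm ib_t)$ tends uniformly to $\|\omega\|^2/2$, and
$$\mathbb Ee^{\mathrm i\omega_0T_0+\mathrm i\langle\omega,T\rangle}\to e^{-(\omega_0^2+\|\omega\|^2)/2}.$$
Thus $\Theta\to\Theta_K$ in law. The limit has a continuous distribution function, so the distribution functions converge uniformly. Since the family was arbitrary, suitable $n_0$ and $\varepsilon_0$ exist. ∎

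### D. Inputs of a Good Code

Consider a code with finite $N$ in which every encoding function has energy *exactly* $nP$ for every feedback sequence. Any code of length $n-1$ can be brought to this form. Each sender spends its remaining energy in one extra channel use, which the receiver ignores. Put
$$\Lambda'=-\log(\lambda_2+1/N),\qquad\nu=\frac{nP}{1+P}.$$

Let a uniformly random tuple $\boldsymbol J$ be sent. From now on, $Y$, $Z$ and $X_k$ denote vectors of length $n$, and $p_{\boldsymbol j}$ is the density of $Y$ given $\boldsymbol J=\boldsymbol j$. The next lemma is a hypothesis testing bound in the spirit of the meta-converse [8].

**Lemma 12.** *Fix $k$. Let $r$ be a positive probability density on $\mathbb R^n$ that may depend on $(J_l)_{l\ne k}$ but not on $J_k$. Then, for every $x$,*
$$\Pr\Big[Y\in\mathcal D_{\boldsymbol J},\ \log\frac{p_{\boldsymbol J}(Y)}{r(Y)}\le\Lambda'-2x\Big]\le e^{-x}.$$

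*Proof.* Condition on $(J_l)_{l\ne k}$, and write $p_i$ and $\mathcal D_i$ for the tuple whose $k$-th entry is $i$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1N\sum_i\int_{\mathcal D_i}\sqrt{rp_i}\le\int\sqrt r\,\Big(\frac1{N^2}\sum_{i,i'}\mathbf 1_{\mathcal D_i}\,p_{i'}\Big)^{1/2}\le\Big(\frac1{N^2}\sum_{i,i'}\int_{\mathcal D_i}p_{i'}\Big)^{1/2}\le e^{-\Lambda'/2}.$$
The left side is the expectation of $\mathbf 1\{Y\in\mathcal D_{\boldsymbol J}\}\sqrt{r(Y)/p_{\boldsymbol J}(Y)}$. Markov's inequality completes the proof. ∎

Set $a_{k,t}=-X_{k,t}/\sqrt{nP}$. Given $\boldsymbol J$, this sequence is predictable and has $G_{kk}=1$. We use the notation of Part C for it.

**Lemma 13.** *For every $\eta\in(0,1)$ there is $A_1$, depending only on $\eta$, with the following property. Suppose that $L\le\nu$, $B\ge1$ and $\Lambda'\ge nC-B\sqrt{\nu L}$. Put $\varepsilon=A_1B\sqrt{L/\nu}$. Then, with probability at least $1-\lambda_1-4\eta$,*
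$$G\in\mathcal G_\varepsilon,\qquad|T_0|\le\eta^{-1/2},\qquad\sqrt{nV_1}\,\Theta\le nC-\Lambda'+2\log(K/\eta).\tag{9}$$

*Proof.* For an index $k$ and a vector $v\in\mathbb R^K$ with $v_k=0$, let $r_{k,v}$ be the density under which $y_t$, given $y^{t-1}$, is Gaussian with variance $1+P$ and mean
$$\sum_{l\ne k}(1+v_l)\,f^t_{l,J_l}(y^{t-1}).$$
This density predicts the input of sender $k$ from the other inputs, and it does not depend on $J_k$.

Put $\Delta_k(v)=(e_k-v)^TG(e_k-v)$. The log-likelihood ratio $\iota_{k,v}=\log\big(p_{\boldsymbol J}(Y)/r_{k,v}(Y)\big)$ equals
$$\begin{aligned}\iota_{k,v}&=nC-\frac{\|Z\|^2}2+\frac{\|X_k-\sum_lv_lX_l+Z\|^2}{2(1+P)}\\&=nC-\frac\nu2\big(1-\Delta_k(v)\big)-\sqrt{nV_1}\Big(\sqrt{P/2}\;T_0+T_k-\langle v,T\rangle\Big).\end{aligned}\tag{10}$$

Let $m=\lceil\sqrt{\nu/L}\,\rceil$. Let $\mathcal V_k$ be the set of averages of $m$ vectors from $\{0\}\cup\{\pm e_l:l\ne k\}$, with repetition allowed. Then $\sum_k|\mathcal V_k|\le(2K)^{m+1}$.

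The event $Y\in\mathcal D_{\boldsymbol J}$ has probability at least $1-\lambda_1$. Within it, each of the following statements fails on a set of probability at most $\eta$:

1. $\iota_{k,0}\ge\Lambda'-2\log(K/\eta)$ for all $k$.
2. $\iota_{k,v}\ge\Lambda'-2(m+1)L-2\log(1/\eta)$ for all $k$ and all $v\in\mathcal V_k$.
3. $|T_0|\le\eta^{-1/2}$.
4. $\max_{k\ge1}|T_k|\le\sqrt{2\log(2K/\eta)}$.

For statements 1 and 2, use Lemma 12 and a union bound. For statement 3, use Chebyshev's inequality. For statement 4, use that each $T_k$ is standard normal.

Assume that all four hold. Since $\Delta_k(0)=1$, statement 1 and (10) give the last inequality in (9). For $v\in\mathcal V_k$, statement 2 and (10) give
$$\frac\nu2\big(1-\Delta_k(v)\big)\le B\sqrt{\nu L}+2(m+1)L+2\log\frac1\eta+\sqrt\nu\Big(|T_0|+2\max_{l\ge1}|T_l|\Big),$$
where we used $nV_1\le\nu$ and $nV_1P\le\nu$. Now $(m+1)L\le3\sqrt{\nu L}$ and $\log2\le L\le\nu$. With statements 3 and 4, we obtain
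$$1-\Delta_k(v)\le A_0B\sqrt{L/\nu}\qquad(v\in\mathcal V_k),$$
where $A_0$ depends only on $\eta$.

We pass to all $v$ in (4) by Maurey's sampling argument [16]. Draw $m$ independent vectors, each equal to $\operatorname{sign}(v_l)e_l$ with probability $|v_l|$ and to $0$ with the remaining probability. Their average $\hat v$ lies in $\mathcal V_k$ and has mean $v$. Since $G$ has unit diagonal, the mean of $\Delta_k(\hat v)$ is at most $\Delta_k(v)+1/m$. Hence (4) holds with $A_1=A_0+1$. ∎

### E. Converse Part of Theorem 5

Fix $\delta>0$, and take $\eta$ from Lemma 8. By the same lemma, there is a constant $B\ge1$ with $B\sqrt{\nu L}\ge\sqrt{nV_1}\,|q_K|$ for all $n$ and $K$.

Let $n$ be large and $L\le cn$. Choose $c$ so small that (2) holds, that $L\le\nu$, and that $\varepsilon=A_1B\sqrt{L/\nu}$ is at most the $\varepsilon_0$ of Lemma 11. We claim that every code as in Part D satisfies
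$$\Lambda'\le nC-\sqrt{nV_1}\,(q_K-2\delta)+O(L).\tag{11}$$

This is clear if $\Lambda'<nC-B\sqrt{\nu L}$. Otherwise, put $x=\big(nC-\Lambda'+2\log(K/\eta)\big)/\sqrt{nV_1}$. Lemma 13, followed by Lemma 11 applied conditionally on $\boldsymbol J$, gives
$$1-\lambda_1-4\eta\le\Pr[G\in\mathcal G_\varepsilon,\ \Theta\le x]\le\Pr\big[\Theta_K\le x+\delta+A\varepsilon\sqrt{\log K}\big]+3\eta .$$
By Lemma 8, $x+\delta+A\varepsilon\sqrt{\log K}\ge q_K-\delta$. Since $\sqrt n\,\varepsilon\sqrt{\log K}=O(L)$, this proves (11).

Replacing $n$ by $n+1$ changes the right side of (11) by $O(L)$. So (11) holds for every code with finite $N$, without the assumption of exact energy.

Now take any code with $N\ge e^{2nC}$, and keep only $N=\lceil e^{2nC}\rceil$ identities per sender. It yields a single-sender code with the same errors. For large $n$, (11) with $K=1$ gives
$$\lambda_2+1/N\ge e^{-nC-O(\sqrt n)}\ge2/N .$$
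Thus $\lambda_2\ge1/N$, and so $\log(1/\lambda_2)\le\Lambda'+\log2$.

For $L\le cn$, Theorem 5 now follows from (2) and (11) after rescaling $\delta$. For $L>cn$, we have just shown that $0\le\Lambda\le2nC+1$. Then $\Lambda$, $nC$ and $\sqrt n\,|q_K|$ are all $O(L)$, and the theorem holds with a larger $A$. This completes the proof of Theorem 5. ∎

### F. Converse Part of Theorem 6

Put $\eta=(1-\lambda_1)/6$, take $A_1$ from Lemma 13, and define
$$\beta=2+\frac{6A_1}{\eta\sqrt{1+P}},\qquad\kappa=\frac{V_1}{2\beta^2}.$$
Consider codes as in Part D with $\log K=\kappa n+O(1)$. Since $\kappa\le V_1/8$, we have $L\le\nu$ for large $n$. We claim that, uniformly in $N$,
$$\Lambda'\le n\big(C-\sqrt{2V_1\kappa}+\beta\kappa\big)+O(\sqrt n).\tag{12}$$

This is clear if $\Lambda'<nC-2\sqrt{\nu L}$. Otherwise, apply Lemma 13 with $B=2$. By Lemma 9, Lemma 10 with $\delta=1$, and Markov's inequality,
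$$\Pr\Big[G\in\mathcal G_\varepsilon,\ \max_{k\ge1}T_k<\ell-\frac{4+2\varepsilon\ell}\eta\Big]\le\eta .$$
The event (9) has probability at least $2\eta$, so it contains an outcome outside this event. At that outcome,
$$\Lambda'\le nC-\sqrt{nV_1}\,\ell+\frac2\eta\sqrt{nV_1}\,\varepsilon\ell+2\log K+O(\sqrt n).$$
Since $nV_1/\nu=1/(1+P)$, we have $\sqrt{nV_1}\,\varepsilon\ell\le3A_1L/\sqrt{1+P}$. This proves (12).

Given a code with $N=\infty$, add one channel use, apply (12) to its finite subcodes, and let their size grow. By the choice of $\kappa$,
$$E^+\le C-\frac{V_1}{2\beta}.$$
This is the stated bound with $A=12A_1/\eta$, which depends only on $\lambda_1$. As $P\to\infty$,
$$e^{2E^+}\le(1+P)\,e^{-V_1/\beta}=P+\tfrac12+O(P^{-1/2}).$$
Together with Part B, this completes the proof of Theorem 6. ∎

## V. Discussion and Conclusions

Theorem 5 is uniform in $K$, so it also describes systems in which the number of senders grows with the blocklength.

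**Corollary 14.** *Fix $P>0$ and $\lambda_1\in(0,1)$. Let $K=K_n$, and write $\Lambda=\Lambda(n,K,\infty)$.*

1. *If $K\to\infty$ and $\log K=o(\sqrt n)$, then*
$$\Lambda=nC-\sqrt{2nV_1\log K}-\sqrt{nV_0}\;\Phi^{-1}(1-\lambda_1)+o(\sqrt n).$$
2. *If $K\to\infty$ and $\log K=o(n)$, then $\Lambda=nC-(1+o(1))\sqrt{2nV_1\log K}$.*
3. *If $K=\lceil e^{\kappa n}\rceil$, then the lower and upper limits of $\Lambda/n$ both equal $C-\sqrt{2V_1\kappa}+O(\kappa)$ as $\kappa\to0$.*
4. *We have $\Lambda/n\to C$ if and only if $\log K=o(n)$.*

*Proof.* As $K\to\infty$, the difference $\max_{1\le k\le K}\xi_k-\sqrt{2\log K}$ tends to $0$ in probability. Hence
$$q_K=\sqrt{2\log K}+\sqrt{P/2}\;\Phi^{-1}(1-\lambda_1)+o(1).$$
Theorem 5 now gives statements 1–3 and the sufficiency in statement 4. For necessity, suppose that $\log K\ge\kappa n$ along a subsequence, with $\kappa>0$. By monotonicity in $K$, we may take $\kappa$ small. Statement 3 then bounds $\Lambda/n$ away from $C$ along that subsequence. ∎

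The two parts of the Gaussian dispersion thus play different roles. The part $V_0$ comes from the energy of the noise and is common to all senders. The part $V_1$ comes from the alignment of the noise with an input, and the worst of the $K$ alignments determines the error. No use of the feedback can remove this effect.

For fixed $K$, the optimal exponent exceeds the one guaranteed by the scheme of [5] by a factor of at least $K\log(1+P)/\log(1+KP)$. For $K=100$ and $P=1$, this factor is about $15$. By Theorem 5, any further gain in $\log(1/\lambda_2)$ is $o(\sqrt n)$.

Our codes give one decision about the whole tuple, as in Definition 4. They do not tell the receiver which sender caused a rejection. The exact exponent for $K=\lceil e^{\kappa n}\rceil$ at fixed $\kappa$ and $P$ remains open, as does the corresponding expansion under a peak power constraint.
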